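# Identifiability of Gaussian structural equation models with the fewest constraints on the error variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a linear Gaussian structural equation model is identifiable if its $p$ error variances are equal, an assumption that imposes $p-1$ constraints. We determine how far this assumption can be weakened. If nothing is known about the graph, a family of error covariance matrices identifies it if and only if its members are diagonal and have distinct determinants, so no constraint can be dropped. Our main result concerns the case where the Markov equivalence class is known. For every class we find the exact number of constraints required, as a weighted count of covered edges. The number is $p-1$ only for complete graphs. It is $d$ for an autoregression of order $d$ and at most two for a rooted tree. The lower bound holds for arbitrary continuous constraints, even under faithfulness. It is attained, without faithfulness, by linear contrasts of the log variances.

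## 1 Introduction

### 1.1 Structural equation models and their noise

We study random vectors $X=(X_1,\dots,X_p)$ that satisfy

$$X=BX+N,\qquad N\sim\mathcal N(0,\Omega), \tag{1}$$

with $\Omega$ positive definite. The graph of the model contains $k\to j$ whenever $\beta_{jk}=B_{jk}\ne0$, and it is assumed to be acyclic. Except in Theorem 1, the errors are independent and we write $\Omega=\mathrm{diag}(\omega)$.

Graphs with the same $d$-separations form a Markov equivalence class. A distribution is faithful if its conditional independences are exactly these $d$-separations. Under faithfulness the class can be read off the distribution. If $\omega$ is unrestricted, nothing more can be learned.

### 1.2 Identifiability from the distribution

Peters and Bühlmann (2014) proved that the distribution determines $B$ if $\omega_1=\dots=\omega_p$ or, more generally, if all ratios $\omega_i/\omega_j$ are known. Other proofs were given by Loh and Bühlmann (2014) and Chen et al. (2019).

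The assumption has since been relaxed in two ways. (i) Ghoshal and Honorio (2018) and Park and Kim (2020) replace it by inequalities that involve the unknown graph and coefficients as well as the noise. (ii) Wu and Drton (2023), whose work is closest to ours, require equal variances only within the blocks of a partition; see also Strieder and Drton (2024). They show that two graphs define the same model exactly when they are Markov equivalent and every node in a block of size at least two has the same parents in both. Distinct models can still intersect, however, so this does not say when every distribution determines its graph.

We ask which assumptions on the noise alone give identifiability for every distribution, and how weak they can be. Theorem 1 is a converse to the result of Peters and Bühlmann: without information on the graph, there is room for only one free noise parameter. Theorem 2 characterizes the assumptions that identify the graph within a given Markov equivalence class. Theorem 3, the main result, gives the least number of constraints in such an assumption. To our knowledge, this number has not been determined before.

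### 1.3 Causal interpretation

Edges left undirected by conditional independences can be oriented by experiments or by knowledge about the noise. The cost of the first route is well understood. Let $r$ be the number of maximal cliques, including isolated nodes, in the graph formed by the undirected edges. Verifying a causal graph takes between $(p-r)/2$ and $p-r$ single-node interventions (Porwal et al., 2022). The exact number is the size of a minimum vertex cover of its covered edges (Choo et al., 2022).

Our result gives the cost of the second route. It lies between $p-r$ and $2(p-r)$ constraints, and it too is governed by covered edges.

## 2 Identifiability under constraints on the error variances

A family $\mathcal O$ of positive definite matrices is *identifying* if any two models (1) with error covariances in $\mathcal O$ and the same distribution have the same graph.

**Theorem 1.** *A family $\mathcal O$ is identifying if and only if its members are diagonal and have pairwise distinct determinants. If two diagonal members have the same determinant, identifiability fails for a distribution that is faithful to a directed path.*

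**Remark 1.** An identifying family that is invariant under relabelling the variables therefore consists of multiples of the identity. One that is closed under multiplication by positive scalars is a single ray. These are the two cases treated by Peters and Bühlmann (2014).

Now fix a Markov equivalence class $\mathcal E$. Consider a centred, non-singular Gaussian distribution that is Markov with respect to its members. For $G\in\mathcal E$, regressing each variable on its parents gives coefficients $B^G$, some of which may vanish, and residual variances $\omega^G$.

A set $\mathcal O\subseteq(0,\infty)^p$ *identifies* $\mathcal E$ if, for every such distribution and all $G,G'\in\mathcal E$,

$$\omega^G,\ \omega^{G'}\in\mathcal O\quad\Longrightarrow\quad B^G=B^{G'}.$$

A map $F:(0,\infty)^p\to\mathbb R^k$ identifies $\mathcal E$ if each of its level sets does. In that case it suffices to know the $k$ numbers $F(\omega)$.

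Let $R(G,G')$ be the set of edges $i\to j$ of $G$ that are reversed in $G'$. With $e_1,\dots,e_p$ the unit vectors, define the cone

$$C(G,G')=\Big\{\sum_{i\to j\in R(G,G')}t_{ij}(e_j-e_i):\ t_{ij}\ge0\Big\}.$$

Logarithms and exponentials of vectors are taken componentwise.

**Theorem 2.** *Let $G,G'\in\mathcal E$ and $\omega,\omega'\in(0,\infty)^p$. A distribution with $\omega^G=\omega$ and $\omega^{G'}=\omega'$ exists if and only if $\log\omega'-\log\omega\in C(G,G')$. A set $\mathcal O$ identifies $\mathcal E$ if and only if no two distinct elements of $\mathcal O$ satisfy this relation for any $G,G'\in\mathcal E$.*

An edge $i\to j$ is *covered* if $\mathrm{PA}_j=\mathrm{PA}_i\cup\{i\}$, where $\mathrm{PA}_j$ denotes the parents of $j$. Let $c_i(G)$ be the number of covered edges leaving $i$, and put

$$m(\mathcal E)=\max_{G\in\mathcal E}\sum_{i=1}^p\varphi\{c_i(G)\},\qquad 
\varphi(c)=\begin{cases}0,&c=0,\\ 1,&c=1,2,\\ 2,&c\ge3.\end{cases} \tag{2}$$

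**Theorem 3.** *Let $\mathcal E$ be any Markov equivalence class and $m=m(\mathcal E)$.*

*(a) There is an integer $m\times p$ matrix $A$ with zero row sums such that $F(\omega)=A\log\omega$ identifies $\mathcal E$.*

*(b) If $F:(0,\infty)^p\to\mathbb R^k$ is continuous and $k<m$, there are $G\ne G'$ in $\mathcal E$ and a faithful distribution with $F(\omega^G)=F(\omega^{G'})$.*

*(c) If $\mathcal O$ contains a continuous injective image of a ball of dimension greater than $p-m$, there are $G\ne G'$ in $\mathcal E$ and a faithful distribution with $\omega^G,\omega^{G'}\in\mathcal O$.*

Thus exactly $m$ constraints are needed, and exactly $p-m$ variance parameters can be left free. Since the row sums vanish, the model $A\log\omega=0$ contains the model with equal variances.

**Remark 2.** The lower bound arises as follows. Reversing covered edges out of a node moves $\log\omega$ along a star with $c_i$ legs. A star with at most two legs embeds in a line, whereas one with three legs needs a plane. The moves at different nodes can be made simultaneously, and the Borsuk–Ulam theorem adds up the dimensions, as in classical non-embeddability proofs (Matoušek, 2003).

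The harder part is (a), which shows that this local obstruction is the only one. We place the nodes in $\mathbb R^m$ one at a time, and a majority vote between three graphs limits the number of extra dimensions needed at once.

**Remark 3.** Lemma 3 below gives

$$m(\mathcal E)=p-r+b,\qquad b=\max_{G\in\mathcal E}\#\{i:c_i(G)\ge3\}\le p-r. \tag{3}$$

The covered edges of a graph form a forest, and $\varphi(c)<c$ for $c\ge2$. Hence $m=p-1$ only if they form a path through all nodes, that is, only for the complete graph.

**Remark 4.** As in Peters and Bühlmann (2014), our statements concern all distributions. If null sets are disregarded, one contrast $a^T\log\omega$ with distinct entries $a_j$ suffices. Indeed, for $G'\neq G$ and fixed $\omega^G$, the function $a^T(\log\omega^{G'}-\log\omega^G)$ is analytic in $B^G$, and by Theorem 2 it is not identically zero.

**Remark 5.** Suppose that $\mathcal E$ and $y=A\log\omega$ are known and that all edge coefficients are non-zero. Minimizing $\|A\log\hat\omega^G-y\|$ over $G\in\mathcal E$, with sample residual variances $\hat\omega^G$, then estimates the graph consistently, because only the true graph has limit zero. Our proof gives no bound on the entries of $A$, and whether the constraints are credible depends on the application. Section 3.2 treats a case where they have a simple meaning.

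## 3 Examples

### 3.1 Trees and triangles

For a tree without v-structures, the members of $\mathcal E$ correspond to the choices of a root. The covered edges are those leaving the root. Hence $m=1$ for a path and $m=2$ for every other tree.

In this case Theorem 3(a) asks for a drawing in the plane in which the edge directions along each path lie in an open half-plane. These are the monotone drawings constructed by Angelini et al. (2012). Part (a) extends their existence to all chordal graphs, with paths replaced by the sets $R(G,G')$ and with optimal dimension.

For $q$ disjoint stars with three leaves, $m=2q=2(p-r)$, so the inequality in (3) is sharp. For $q\ge3$ triangles sharing one node, again without v-structures, $m=q+2$. Thus $m$ is not bounded in terms of the clique size, even for connected graphs.

### 3.2 Autoregressions

Let $\mathcal E_d$ be the class of the graph with edges $i\to j$ for $0<j-i\le d$, where $d<p$. The coefficients may vary freely with time. Here $r=p-d$. No node has three mutually non-adjacent neighbours, so $b=0$ and $m(\mathcal E_d)=d$.

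**Proposition 4.** *For odd $d$, the class $\mathcal E_d$ is identified by the $d$ contrasts*

$$\sum_{j=1}^p j^{\,l}\Big(\log\omega_j-\frac1p\sum_{i=1}^p\log\omega_i\Big)\qquad(l=1,\dots,d).$$

The variances therefore need not be constant over time. It suffices that their logarithms have no polynomial trend up to degree $d$, and no smaller number of continuous statistics will do.

## Appendix

### Some lemmata

We use four known results. An orientation of an undirected graph is called *perfect* if it is acyclic and has no v-structure, so that all parent sets are cliques.

1. Let $H$ be the undirected graph on $\{1,\dots,p\}$ formed by the edges whose direction varies within $\mathcal E$. No other edge joins two nodes of one component of $H$, and the nodes of a component have the same parents outside it. The members of $\mathcal E$ correspond bijectively to the perfect orientations of $H$ (Andersson et al., 1997).
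2. Any $G\in\mathcal E$ can be turned into any $G'\in\mathcal E$ by successive reversals of covered edges, using each edge of $R(G,G')$ once and no other edge (Chickering, 1995, Theorem 2).
3. For each directed acyclic graph, almost all Gaussian parameters give a faithful distribution (Spirtes et al., 2000).
4. A continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^k$ has a zero if $k<n$. This is the Borsuk–Ulam theorem (Matoušek, 2003).

By the first result, the distributions under consideration are exactly those of the form

$$X=\Gamma X+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\Theta^{-1}), \tag{4}$$

where $\Gamma$ is supported on the edges outside $H$ and $\Theta$ on the diagonal and the edges of $H$. To see this, split $B=B_H+B_0$ into its parts on and outside $H$, and multiply $(I-B_H)X=B_0X+N$ by $(I-B_H)^{-1}$.

The variance $\omega_j^G$ is that of $\varepsilon_j$ given its parents within $H$, so it depends only on $\Theta$. Covered edges are also determined within $H$. We therefore identify $G\in\mathcal E$ with its orientation of $H$, and from now on parents are taken within $H$. The *family* of $j$ is $\mathrm{PA}_j\cup\{j\}$.

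**Lemma 1.** *Consider the path $1\to\dots\to n$ with variances $\omega$ and coefficients $\beta_1,\dots,\beta_{n-1}$. The variances $\omega'$ of the reversed path satisfy*

$$\log\omega'-\log\omega=\sum_s t_s(e_{s+1}-e_s),\qquad t_s\ge0.$$

*For positive coefficients, $(\omega,\beta)\mapsto(\omega,t)$ is a diffeomorphism of $(0,\infty)^{2n-1}$.*

**Proof.** Let $v_s=\mathrm{var}(X_s)$ and $t_s=\log(v_{s+1}/\omega_{s+1})$, with $t_0=0$. The formula follows from $\omega'_n=v_n$ and $\omega'_s=v_s\omega_{s+1}/v_{s+1}$. The inverse map is given by $\beta_s^2=\omega_{s+1}(e^{t_s}-1)/(\omega_se^{t_{s-1}})$. $\square$

**Lemma 2.** *Let $G$ be a perfect orientation.*

*(i) Every connected induced subgraph has exactly one source, and its other nodes are descendants of that source.*

*(ii) If the nodes of a clique $Y$ have the same parents outside $Y$, every reordering of $Y$ gives a perfect orientation.*

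**Proof.** A shortest path between two sources would contain a v-structure, which proves (i).

For (ii), let $\Pi$ be the common outside parents. Since $\Pi\cup Y$ is a clique, parent sets remain cliques. A new cycle would have to leave $Y$ and return through $\Pi$. Then $G$ would contain a directed path from a node of $Y$ to one of its parents. $\square$

Let $S$ be a non-empty clique. A *side* of $S$ is a component of $H-S$ that contains a node adjacent to all of $S$. We say that $G$ *enters* $S$ from the side $K$ if it has an edge from $K$ to $S$.

**Lemma 3.** *A perfect orientation $G$ enters $S$ from at most one side. It enters from none if and only if $S$ is the family of a node $s$, and then $c_s(G)$ is the number of sides of $S$. In particular, $\#\{i:c_i(G)\ge1\}=p-r$.*

**Proof.** Let $s$ be the last node of $S$ in $G$. If $G$ enters from $K$, then $s$ has a parent in $K$. Otherwise all of $K$ would descend from $s$ by Lemma 2(i), giving a cycle. Conversely, a parent of $s$ outside $S$ is adjacent to all of $S$ and so lies in a side. The parents of $s$ are mutually adjacent, so they meet at most one side. This proves the assertions about entering.

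Suppose that $S$ is the family of $s$, and let $y$ be the source of a side $K$. Each $s'\in S$ is the unique source of $K\cup\{s'\}$, so $s'\to y$. Hence $\mathrm{PA}_y=S$ and $s\to y$ is covered. Conversely, a node with parent set $S$ is the source of a side.

Thus $c_i(G)=0$ exactly when the family of $i$ is a maximal clique. Each maximal clique is the family of exactly one node, which gives the last assertion. $\square$

**Lemma 4.** *Let $\mathcal T$ be a set of non-empty cliques. Suppose that there are three perfect orientations, no two of which enter any $S\in\mathcal T$ from the same side. Then some perfect orientation has every $S\in\mathcal T$ as a family.*

**Proof.** Direct each edge by majority vote. The result may have cycles. It has no v-structure, because any two of its arrows occur together in one of the three orientations. No arrow leaves a side $K$ of a set $S\in\mathcal T$, so no arrow from $S$ to $K$ lies on a cycle.

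Let $Z$ be a strongly connected component, and suppose that $x\to y$ with $x\notin Z$ and $y\in Z$. If $z\to y$ with $z\in Z$, then $x$ and $z$ are adjacent. The direction must be $x\to z$, since otherwise $x\in Z$. By strong connectivity, $x$ is a parent of all of $Z$.

We may therefore redirect the edges inside each strong component as in the first orientation. The result is perfect and enters no $S\in\mathcal T$ from any side. Lemma 3 completes the proof. $\square$

**Lemma 5.** *If $\Theta$ in (4) is negative on all edges of $H$, then $X$ is faithful for almost all $\Gamma$.*

**Proof.** First, $\varepsilon$ is faithful to $H$. Indeed, expanding $(\Theta_{TT})^{-1}$ in a Neumann series with non-negative terms shows that its $(i,j)$ entry is non-zero exactly when $i$ and $j$ are connected within $T$.

Fix a conditioning set $S$ with complement $T$. Let $L$ consist of the columns of $I-\Gamma$ indexed by $T$, and put

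$$W=\begin{pmatrix}-\Theta^{-1}&L\\ L^T&0\end{pmatrix}^{-1}
=\begin{pmatrix}-\Theta+\Theta LVL^T\Theta&\Theta LV\\ VL^T\Theta&V\end{pmatrix},\qquad V=(L^T\Theta L)^{-1}.$$

Here $V=\mathrm{cov}(X_T\mid X_S)$ is positive definite, and the upper left block is negative semidefinite.

At $\Gamma=0$, the non-constant entries of $W$ are, up to sign, those of $\mathrm{cov}(\varepsilon_T\mid\varepsilon_S)$, those of $\mathrm{cov}(\varepsilon_S)^{-1}$, and the regression coefficients of $\varepsilon_T$ on $\varepsilon_S$. The zero pattern of $W$ is then the same for all $\Theta$ that make $\varepsilon$ faithful to $H$.

Now switch on the entries of $\Gamma$ one at a time. Each step either leaves $W^{-1}$ unchanged or adds $y(e_\alpha e_\beta^T+e_\beta e_\alpha^T)$ to it, where $W_{\alpha\alpha}>0\ge W_{\beta\beta}$. The new $(k,l)$ entry of $W$ is a rational function of $y$ whose numerator has degree at most two. Its expansion is $W_{kl}-h_1y+(W_{\alpha\beta}h_1+h_2)y^2+O(y^3)$, where

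$$h_1=W_{k\alpha}W_{l\beta}+W_{k\beta}W_{l\alpha},\qquad h_2=W_{k\alpha}W_{l\alpha}W_{\beta\beta}+W_{k\beta}W_{l\beta}W_{\alpha\alpha}.$$

The entry therefore vanishes identically if and only if $W_{kl}=h_1=h_2=0$.

We claim that $h_1=h_2=0$ only if all four summands vanish. This is clear if one of $W_{k\alpha},W_{k\beta},W_{l\alpha},W_{l\beta}$ is zero. Otherwise $h_1=0$ implies

$$h_2=W_{k\alpha}W_{l\alpha}\{W_{\beta\beta}-(W_{k\beta}/W_{k\alpha})^2W_{\alpha\alpha}\}\ne0.$$

Hence, for all but finitely many $y$, the new zero pattern is determined by the old one.

By induction and Fubini's theorem, the zero pattern of $V$ for almost all $\Gamma$ does not depend on which faithful $\Theta$ is used. By the third result above, applied to $X$ and to $\varepsilon$, it is the pattern given by $d$-separation. There are finitely many sets $S$, so the lemma follows. $\square$

For an edge $e=(i\to j)$ write $d_e=e_j-e_i$. Distinct nodes have distinct families, so at most one covered edge points into each node. The covered edges therefore form a forest (cf. Choo et al., 2022), and their vectors $d_e$ are linearly independent.

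**Lemma 6.** *Let $E_1$ and $E_2$ be disjoint sets of covered edges of $G$, each containing at most one edge out of any node. Let $t_e>0$ for $e\in E_1\cup E_2$, and let $\omega\in(0,\infty)^p$. Then there are $G_1,G_2\in\mathcal E$ and a faithful distribution with*

$$\omega^{G_1}=\omega,\qquad\log\omega^{G_2}=\log\omega+\sum_{e\in E_2}t_ed_e-\sum_{e\in E_1}t_ed_e.$$

**Proof.** Each $E_l$ is a union of disjoint directed paths. The nodes of such a path form a clique and have the same outside parents. Let $G_l$ be obtained by reversing the order of each of these cliques, as Lemma 2(ii) allows.

This operation leaves the variances outside the paths unchanged. It also preserves their product over each path, which is the determinant of a conditional covariance matrix. Hence

$$\log\omega^{G_l}-\log\omega^G=\sum_{e\in E_l}\tau_e(\Theta)\,d_e\qquad(l=1,2)$$

for smooth functions $\tau_e$. Put $\Psi(\Theta)=(\omega^G,\tau)$.

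Consider the positive definite $\Theta$ that are negative on $E_1\cup E_2$ and vanish on the other edges. They correspond diffeomorphically to the models on $G$ with positive coefficients on this forest and zero coefficients elsewhere. In such a model, each path is a Markov chain given its outside parents. By Lemma 1, the restriction of $\Psi$ to these matrices is a diffeomorphism onto the positive orthant.

Choose $\Theta$ among them with $\tau=t$ and $\log\omega^G=\log\omega-\sum_{E_1}t_ed_e$. By the implicit function theorem, we can give the other edges of $H$ small negative values and adjust the remaining entries so that $\Psi$ is unchanged. Lemma 5 then supplies $\Gamma$. $\square$

### Proof of Theorem 1

Suppose that the members of $\mathcal O$ are diagonal with distinct determinants. Since $\det\mathrm{cov}(X)=\det\Omega$, the distribution determines $\Omega$. Dividing $X_j$ by $\omega_j^{1/2}$ gives equal error variances, and Theorem 1 of Peters and Bühlmann (2014) identifies the graph. For the converse we distinguish two cases.

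*Case (i): some $\Omega\in\mathcal O$ is not diagonal*, say $\Omega_{12}\ne0$. Put $S=\{1,2\}$ and

$$T=\begin{pmatrix}1&0\\-2\Omega_{12}/\Omega_{11}&1\end{pmatrix},\qquad T'=\begin{pmatrix}1&-2\Omega_{12}/\Omega_{22}\\0&1\end{pmatrix}.$$

Both $TN_S$ and $T'N_S$ have variances $\Omega_{11},\Omega_{22}$ and covariance $-\Omega_{12}$. Write $N_{S^c}=\Lambda N_S+\xi$ with $\xi$ independent of $N_S$. Consider the models

$$X_S=TN_S,\quad X_{S^c}=N_{S^c}\qquad\text{and}\qquad X_S=T'N_S,\quad X_{S^c}=\Lambda(T^{-1}-T'^{-1})X_S+N_{S^c}.$$

Both satisfy $X_{S^c}=\Lambda T^{-1}X_S+\xi$, so their distributions agree. The first contains $1\to2$ and the second contains $2\to1$.

*Case (ii): two diagonal members, with diagonals $\omega\ne\omega'$, have the same determinant.* The vector $\delta=\log\omega'-\log\omega$ is non-zero and sums to zero. Label the nodes so that its entries are non-decreasing. Then $t_s=-(\delta_1+\dots+\delta_s)>0$ for $s<p$, and $\delta=\sum_st_s(e_{s+1}-e_s)$. Lemma 1 gives a directed path with variances $\omega$ whose reversal has variances $\omega'$. Its coefficients are positive, so it is faithful by Lemma 5. $\square$

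### Proof of Theorem 2

For complete graphs, the argument is related to the variation independence of partial correlations along a vine (Bedford and Cooke, 2002) and to the rank-one reduction of Gindikin and Karpelevich (1962).

Reversing a covered edge $i\to j$ adds $t(e_j-e_i)$ to $\log\omega$, where $t=\log(1+\beta_{ji}^2\omega_i/\omega_j)$. This is Lemma 1 applied conditionally on $\mathrm{PA}_i$. Summing along a sequence $G=G_0,\dots,G_n=G'$ from Chickering's theorem proves necessity.

If $\omega^G=\omega^{G'}$, then all $t$ vanish because $R(G,G')$ is acyclic. Only edges with zero coefficient are then reversed, so $B^G=B^{G'}$. Conversely, the coefficients and the distribution determine the variances. The second assertion of the theorem therefore follows from the first.

For sufficiency, we show that the last increment can be given any value $t\ge0$ without changing $\omega^{G_0}$ or $\omega^{G_{n-1}}$. Induction on $n$ then applies. Let $i\to j$ be the last edge to be reversed. It has this direction in both $G_0$ and $G_{n-1}$.

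Delete $i$ and its neighbours from $H$, and let $D$ be the union of the remaining components that contain a neighbour of $j$. In both orientations $j$ has no parent in $D$, so all of $D$ descends from $j$ by Lemma 2(i). An edge $x\to y$ leaving $D$ would end in a neighbour of $i$. This is impossible, since $y\to i$ gives a cycle and $i\to y$ gives a v-structure. Hence the complement $T$ of $D$ is ancestral in both orientations.

Keep the conditional law of $\varepsilon_D$ given $\varepsilon_T$, and change the law of $\varepsilon_T$ by replacing $\varepsilon_j$ with $\varepsilon_j+c\,\varepsilon_i$. Within $T$, every neighbour of $j$ other than $i$ is a neighbour of $i$, so the precision matrix is still supported on $H$. In any order with $i$ before $j$, the residuals of the successive regressions are unchanged. Thus $\omega^{G_0}$ and $\omega^{G_{n-1}}$ are unchanged, while $\beta_{ji}$ in $G_{n-1}$ is shifted by the arbitrary constant $c$. $\square$

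### Proof of Theorem 3(b) and (c)

Let $G$ attain the maximum in (2). For each node $i$ with $c_i\ge1$ we define a continuous odd map $\delta_i:\mathbb R^{\varphi(c_i)}\to\mathbb R^p$.

If $c_i\le2$, choose a covered edge $e$ out of $i$ and put $\delta_i(x)=x\,d_e$.

If $c_i\ge3$, choose three such edges $e(1),e(2),e(3)$ and unit vectors $w_1,w_2,w_3\in\mathbb R^2$ with sum zero. The rays $\pm w_l$ cut the plane into six sectors, each spanned by some $w_l$ and $-w_{l'}$ with $l\ne l'$. On that sector put

$$\delta_i(\alpha w_l-\alpha'w_{l'})=\alpha\,d_{e(l)}-\alpha'\,d_{e(l')}\qquad(\alpha,\alpha'\ge0).$$

The sum $\delta(x)=\sum_i\delta_i(x_i)$ is a continuous odd map on $\mathbb R^m$. By linear independence it vanishes only at zero. By Lemma 6, any $\omega,\omega'$ with $\log\omega'-\log\omega=\delta(x)$ and $x\ne0$ are the variances of one faithful distribution in two different members of $\mathcal E$.

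For (b), the odd map $x\mapsto F(e^{\delta(x)/2})-F(e^{-\delta(x)/2})$ has a zero on the unit sphere of $\mathbb R^m$.

For (c), let $\psi$ map the closed unit ball of $\mathbb R^n$ continuously and injectively into $\mathcal O$, where $n+m>p$. The odd map

$$(y,x)\mapsto\log\psi(y)-\log\psi(-y)-\delta(x)$$

has a zero on the unit sphere of $\mathbb R^{n+m}$. At this zero $x\ne0$, since otherwise injectivity would also give $y=0$. $\square$

### Proof of Theorem 3(a)

By Theorem 2 we need columns $f_1,\dots,f_p\in\mathbb R^m$ such that

$$\sum_i\delta_if_i\ne0\qquad\text{for all non-zero }\delta\in C(G,G')\text{ and all }G,G'\in\mathcal E. \tag{5}$$

Each such $\delta$ sums to zero, so we may afterwards centre the rows. There are finitely many cones and they are closed, so (5) is an open condition. Rational approximation and scaling then give an integer matrix. All norms below are $\ell_1$-norms.

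**The construction.** Fix a perfect orientation $G^*$, label the nodes in a topological order of $G^*$, and let $P_v$ be the parent set of $v$ in $G^*$. Let $\mathcal S$ be the collection of non-empty sets $P_v$. For $S\in\mathcal S$ with $k=\max S$, put

$$V(S)=\{v:P_v=S\},\qquad D_S=P_k\setminus S,$$

so that $S=(P_k\cup\{k\})\setminus D_S$.

For $v\in V(S)$, let $K_v$ be the side of $S$ that contains $v$. Its source in $G^*$ is $v$, so $v=\min K_v$. These sides are therefore distinct, and $G^*$ enters $S$ from none of them. If $D_S\ne\emptyset$, then $D_S$ lies in a further side.

Call $S$ *branching* if it has at least three sides. If $S$ is not branching, then either $|V(S)|=1$, or $|V(S)|=2$ and $D_S=\emptyset$. By Lemma 3, exactly $p-r$ sets $S\in\mathcal S$ have $D_S=\emptyset$.

Write $\mathbb R^m=\mathbb R^{p-r}\oplus\mathbb R^b$ as in (3), and make the following choices.

- The vectors $g_S$, indexed by the sets with $D_S=\emptyset$, form a basis of the first summand.
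- For branching $S$, the vectors $z_S$ lie in the second summand, and any $b$ or fewer of them are linearly independent. For other $S$, $z_S=0$.
- For $v\in V(S)$, the sign $\theta_v$ is $-1$ if $D_S=\emptyset$ and $v\ne\min V(S)$, and is $1$ otherwise.

For $k=1,\dots,p$ in turn, set $f_k=0$ if $P_k=\emptyset$ and $f_k=M_ku_k$ otherwise. Then, for each $S\in\mathcal S$ with $\max S=k$, set

$$w_S=\begin{cases}g_S,&D_S=\emptyset,\\[2pt] f_k-|D_S|^{-1}\sum_{i\in D_S}f_i,&D_S\ne\emptyset,\end{cases}\qquad u_v=\theta_vw_S+\eta_k\,v\,z_S\quad\{v\in V(S)\}.$$

The vector $u_k$ is defined before it is used, because $\max P_k<k$. The large constants $M_k>0$ and the small constants $\eta_k>0$ are chosen below.

**The induction hypothesis.** For a perfect orientation $\hat G$, let $U(\hat G)$ be the set of $v$ with $P_v\neq\emptyset$ such that $\hat G$ enters $P_v$ from $K_v$. Consider one of the finitely many pairs $U=U(\hat G)$, $U'=U(\hat G')$. By Lemma 3, each of $U$ and $U'$ contains at most one node of any $V(S)$.

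Let $\mathcal T$ consist of the branching $S$ for which $U\cup U'$ contains two nodes of $V(S)$. Lemma 4, applied to $\hat G$, $\hat G'$ and $G^*$, gives an orientation in which all $S\in\mathcal T$ are families. By Lemma 3 these families belong to distinct nodes with $c_i\ge3$. Hence $|\mathcal T|\le b$, and the vectors $z_S$, $S\in\mathcal T$, are linearly independent. Put

$$Z_k=\mathrm{span}\{z_S:S\in\mathcal T,\ \max S>k\},\qquad O_k=\{v>k:\emptyset\ne P_v\subseteq\{1,\dots,k\}\}.$$

Let $H_k$ be the subgraph induced on $\{1,\dots,k\}$. An orientation of $H_k$ *respects* $U$ if it has no edge from $K_v$ to $P_v$ for any $v\notin U$. A pair $(\delta,a)\in\mathbb R^k\times\mathbb R^{O_k}$ is *$k$-admissible* if there are perfect orientations $G$ and $G'$ of $H_k$, respecting $U$ and $U'$ respectively, such that

- $\delta\in C(G,G')$;
- $a_v<0$ only if $v\in U$ and $P_v$ is a family of $G$;
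- $a_v>0$ only if $v\in U'$ and $P_v$ is a family of $G'$.

The admissible pairs form a finite union of polyhedral cones. Define

$$\Phi_k(\delta,a)=\sum_{i\le k}\delta_if_i+\sum_{v\in O_k}a_vu_v.$$

We prove the following statement by induction on $k$, simultaneously for all pairs $(U,U')$:

$$(\delta,a)\text{ is $k$-admissible and }\Phi_k(\delta,a)\in Z_k\quad\Longrightarrow\quad(\delta,a)=0. \tag{6}$$

For $k=0$ there is nothing to prove. For $k=p$ we obtain (5), since $O_p=\emptyset$, $Z_p=\{0\}$ and every $G$ respects $U(G)$.

Assume (6) for $k-1$. By compactness there is $\kappa>0$ such that all $(k-1)$-admissible pairs satisfy

$$\mathrm{dist}\{\Phi_{k-1}(\delta,a),Z_{k-1}\}\ge\kappa\|(\delta,a)\|. \tag{7}$$

Let $(\delta,a)$ be $k$-admissible, with orientations $G$ and $G'$. Call $S\in\mathcal S$ *new* if $\max S=k$, and call $v\in O_k$ *old* if $k\notin P_v$. For new $S$ put $\bar a_S=\sum_{v\in V(S)}\theta_va_v$. Then

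$$\Phi_k=\Phi^\circ+\eta_k\sum_{S\text{ new}}\Big(\sum_{v\in V(S)}v\,a_v\Big)z_S,\qquad
\Phi^\circ=\sum_{i\le k}\delta_if_i+\sum_{v\text{ old}}a_vu_v+\sum_{S\text{ new}}\bar a_Sw_S. \tag{8}$$

Steps 1 and 2 show that, for large $M_k$,

$$\Phi^\circ\in Z_{k-1}\quad\Longrightarrow\quad(\delta,a_{\rm old},\bar a)=0. \tag{9}$$

Suppose that $\Phi^\circ\in Z_{k-1}$. If a new $S$ has $D_S=\emptyset$, the basis vector $g_S$ occurs in no other term, so $\bar a_S=0$. In these two steps we may therefore restrict attention to new sets with $D_S\ne\emptyset$.

**Step 1: removing node $k$.** Put $P=P_k$, and let $Y,Y'\subseteq P$ be the children of $k$ in $G$ and $G'$. Define

$$\xi=\delta+\sum_{S\text{ new}}\bar a_S\Big(e_k-|D_S|^{-1}\sum_{i\in D_S}e_i\Big), \tag{10}$$

so that $\Phi^\circ=\sum_i\xi_if_i+\sum_{v\text{ old}}a_vu_v$.

If $\bar a_S<0$, then $S$ is a family of $G$. Hence $D_S$ is a final segment of the clique $P\cup\{k\}$ in the order of $G$, and $D_S\subseteq Y$ because $k\in S$. If $\bar a_S>0$, the same holds for $G'$ and $Y'$. An edge of $R(G,G')$ at $k$ is either $k\to y$ with $y\in Y$, or $y\to k$ with $y\in Y'$. Therefore

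$$\xi=\delta_0+\mu-\mu'+c\,e_k,\qquad c=\|\mu'\|-\|\mu\|.$$

Here $\mu,\mu'\ge0$ are supported on $Y$ and $Y'$, and $\delta_0\in C(G_0,G_0')$, where $G_0$ and $G_0'$ are the restrictions to $H_{k-1}$.

Scale down the larger of $\mu$ and $\mu'$ to obtain $\nu$ and $\nu'$ of equal mass. With $\tilde\delta=\delta_0+\nu-\nu'$ we have $\xi=\tilde\delta+c\,e_k+\zeta$, where $\zeta$ is supported on $P$ and $\|\zeta\|=|c|$.

We now modify $G_0$ and $G_0'$ so that their cone contains $\tilde\delta$. In $G_0$, the parents outside $Y$ of each node of $Y$ are exactly $P\setminus Y$. By Lemma 2(ii) we may reorder $Y$ in $G_0$, and likewise $Y'$ in $G_0'$. Let $I=Y\cap Y'$.

- In $G_0$, order $Y$ with $I$ first, followed by $Y\setminus Y'$ in the reverse of its order in $G_0'$.
- In $G_0'$, order $Y'$ with $I$ first, followed by $Y'\setminus Y$ in the reverse of its order in $G_0$.

An edge inside $Y$ or inside $Y'$, but not inside $I$, keeps its direction in one orientation and now has the opposite direction in the other. Hence every edge of $R(G_0,G_0')$ that is not inside $I$ remains in this set. Moreover, the set now contains $y'\to y$ for all $y'\in Y'$ and $y\in Y$ that are not both in $I$.

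Since $\nu-\nu'$ is a non-negative combination of vectors $e_y-e_{y'}$, the only part of $\tilde\delta$ not yet in the cone is a vector on $I$ with sum zero. Order $I$ by increasing entries of this vector in $G_0$, and in the opposite way in $G_0'$. The partial sums are then non-positive, so this vector also lies in the cone. Thus $\tilde\delta\in C(G_0,G_0')$.

The modified $G_0$ has the following three properties, and $G_0'$ has the corresponding ones.

- It respects $U$. Suppose that $x\to y$ lies inside $Y$, with $x\in K_v$ and $y\in P_v$. Then $v\le x<k$, so $k\notin P_v$. As a neighbour of $x$, the node $k$ lies in $K_v$. The edge $k\to y$ of $G$ now shows that $v\in U$.
- It retains every family of $G$ that does not contain $k$, because such a family belongs to a node outside $Y\cup\{k\}$.
- If $c<0$, then $Y\ne\emptyset$, so $k\in U$ and $P$ is a family of $G_0$.

Let $\tilde a$ consist of $a_{\rm old}$ and the entry $\tilde a_k=M_kc$. If $P=\emptyset$, then $c=0$ and this entry is omitted. We have shown that $(\tilde\delta,\tilde a)$ is $(k-1)$-admissible. Since $\Phi^\circ=\Phi_{k-1}(\tilde\delta,\tilde a)+\sum_i\zeta_if_i$, inequality (7) gives

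$$0\ge\kappa\big(\|\tilde\delta\|+\|a_{\rm old}\|+M_k|c|\big)-|c|\sum_{i<k}\|f_i\|.$$

Choosing $M_k>\kappa^{-1}\sum_{i<k}\|f_i\|$ forces $c=0$, $a_{\rm old}=0$ and $\xi=0$.

**Step 2: excluding cancellation in (10).** The sets $D_S$ with $\bar a_S<0$ are nested. Let $D^-$ be the largest of them, or $\emptyset$ if there is none, and define $D^+$ in the same way for $\bar a_S>0$.

Suppose that $\bar a\ne0$. Then $D^-\ne D^+$, and by symmetry we may assume that $Q=D^-\setminus D^+$ is non-empty. Because $\xi=0$, the vector $\delta$ is supported on $P\cup\{k\}$ and

$$\sum_{i\in Q}\delta_i=\sum_{S\text{ new}}\bar a_S\frac{|D_S\cap Q|}{|D_S|}<0.$$

Let $\bar Q$ consist of $Q$ and all nodes reachable from it along edges of $R(G,G')$. No such edge leaves $\bar Q$, so $\sum_{i\in\bar Q}\delta_i\ge0$.

If $y\in P\cup\{k\}$ is reachable from $x\in Q$, then $y$ follows $x$ in $G$ and precedes it in $G'$. Since $D^-$ and $D^+$ are final segments in these two orders, $y\in D^-$ and $y\notin D^+$. Hence $\bar Q\cap(P\cup\{k\})=Q$ and the two sums agree, which is a contradiction. Thus $\bar a=0$ and $\delta=\xi=0$, proving (9).

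**Step 3: separating nodes with the same parents.** The attainable vectors $(\delta,a_{\rm old},\bar a)$ form a finite union of polyhedral cones. By (9) and compactness,

$$\mathrm{dist}(\Phi^\circ,Z_{k-1})\ge\kappa'\|(\delta,a_{\rm old},\bar a)\|$$

for some $\kappa'>0$ that does not depend on $\eta_k$.

Consider the remaining terms in (8). Those with $S\in\mathcal T$ lie in $Z_{k-1}$, and those with non-branching $S$ vanish. For branching $S\notin\mathcal T$, at most one $a_v$ with $v\in V(S)$ is non-zero, so the term has norm at most $\eta_kp\,|\bar a_S|\,\|z_S\|$. For small $\eta_k$, the relation $\Phi_k\in Z_k\subseteq Z_{k-1}$ therefore implies $(\delta,a_{\rm old},\bar a)=0$.

It remains to show that $a$ vanishes on each new $V(S)$. If it does not, then $\bar a_S=0$ and admissibility leave exactly two non-zero entries, with $a_v=-a_{v'}$ and $\theta_v=\theta_{v'}$. A non-branching $S$ has no two nodes with the same $\theta$, so $S\in\mathcal T$. The coefficient of $z_S$ in (8) is then $\eta_k(v-v')a_v\ne0$. The vectors $z_S$, $S\in\mathcal T$, are linearly independent, so this contradicts $\Phi_k\in Z_k$. This proves (6). $\square$

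### Proof of Proposition 4

We first describe the members of $\mathcal E_d$. Starting from the source of $G$, follow covered edges as long as possible. By Lemma 3, the nodes visited form a maximal clique, that is, a window $Q$ of $d+1$ consecutive nodes. They have no parents outside $Q$.

Suppose that an interval containing $Q$ and ending at $j<p$ has no outside parents. Then $j-d+1$ is the source of $\{j-d+1\}\cup\{j+1,\dots,p\}$, and its only neighbour in this set is $j+1$. By Lemma 2(i), $j+1$ has no parent to its right, so the interval can be extended. Thus every edge with an endpoint to the right of $Q$ points to the right. The symmetric statement holds on the left.

Let $G$ and $G'$ have windows $Q$ and $Q'$. By Theorem 2, it suffices to find a polynomial of degree at most $d$ that increases strictly along every edge of $R(G,G')$. Let $h$ be an interpolating polynomial of degree at most $d$ that increases on $I=Q\cap Q'$ in the order of $G$. If $Q=Q'$, all reversed edges lie inside $I$ and $h$ suffices.

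Otherwise we may assume that $Q$ starts to the left of $Q'$. Then $|I|\le d$, and every edge of $R(G,G')$ that is not inside $I$ points to the right. Let $q$ be a monic polynomial of degree $d$ whose set of zeros is $I$, or let $q(x)=x$ if $I$ is empty. Since $d$ is odd, $q(i)<q(j)$ whenever $i<j$ are not both in $I$. For large $M$, the polynomial $h+Mq$ has the required property. $\square$
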